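\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheoremstyle{res}{6pt}{6pt}{\itshape}{}{\scshape}{}{.5em}{[#1 #2]}
\theoremstyle{res}
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\wt}{w^{\mathrm t}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Optimal Attacks on Online Learners:\\ the Accuracy Transition at Any Batch Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who rewrites the labels of a data stream can steer an online learner toward a model of its choice. In a teacher-student model of this threat, Margiotta, Goldt and Sanguinetti showed that the accuracy of a linear student collapses discontinuously at a critical attack strength, provided that the batch size is infinite. They treated finite batches only for greedy attacks, and nonlinear students only numerically. We determine the steady state of a linear student under \emph{optimal} attacks, for every batch size $P$ and every input distribution with eight moments. At small learning rate the transition is discontinuous if and only if the data satisfy a fourth-moment condition. The critical cost is then $1+(\kappa-1)/P$, where $\kappa$ is the kurtosis of the clean labels. For high-dimensional Gaussian data we also solve the problem at finite learning rate. We then turn to the sigmoidal perceptron, whose large-batch transition we locate at cost $3/\pi$. This student has a second transition, which linear students lack. If the attacker may amplify labels by a factor larger than $\sqrt2$, then arbitrarily weak attackers bring the steady-state accuracy below $1/2$, at every batch size.
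\end{abstract}

\section{Introduction}

A model that keeps training after deployment is exposed to whoever can tamper with its data. Such an attacker faces a control problem. Each perturbation has a price, and its benefit arrives later, through the learning dynamics \cite{ZZL}. The defender would like to know where the learner ends up when this problem is solved optimally.

Margiotta, Goldt and Sanguinetti \cite{MGS} studied this question for label attacks in the teacher-student setup, where a parameter $C$ sets the price of perturbations. Their central result concerns a linear student, standardized i.i.d.\ input entries and infinitely large batches. The optimal attack then moves the student a fraction $1/(1+C)$ of the way to the target. Under label flipping, the accuracy therefore jumps between $0$ and $1$ at $C=1$. For finite batches they computed the mean weights produced by a greedy attack on Gaussian data, and left its optimality open. For nonlinear students they reported simulations. They also asked how the structure of the data and the complexity of the model affect vulnerability. We address these points with proofs that cover all causal attacks.

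\medskip\noindent\textbf{Main contributions}
\begin{itemize}
\item We find the optimal steady state of a linear student for any batch size and general inputs, with an error bound at finite learning rate [\textsc{Result 1}]. This contains the infinite-batch solution of \cite{MGS}. It also shows that their greedy steady states are the optimal ones as the learning rate vanishes.
\item We give a necessary and sufficient condition for the transition to be discontinuous, together with the critical cost [\textsc{Result 2}]. For Gaussian inputs the jump occurs at $C=1+2/P$, even when samples arrive one at a time.
\item We obtain the exact accuracy curve at finite learning rate in high dimension, including the width and shape of the rounded transition [\textsc{Result 3}].
\item For the sigmoidal perceptron we derive the large-batch phase diagram [\textsc{Result 4}] and, at every batch size, the exact accuracy left by weak attackers [\textsc{Result 5}].
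\end{itemize}

\subsection{Further related work}
Online poisoning was studied with full knowledge of the stream in \cite{WC}, and as a stochastic control problem in \cite{ZZL}. Bose et al.\ \cite{Bose} compute certified bounds on the damage caused by adaptive attackers. Our lower bounds are certificates in a similar spirit, and we match them with explicit attacks. In the offline setting, Lu et al.\ \cite{Lu} found a threshold on the amount of poison needed to reach a target model, and Halder et al.\ \cite{Halder} analysed a solvable model of poisoned regression. Optimal control of teacher-student dynamics has been used to design training protocols \cite{Mori,Mignacco}. There the control is a schedule acting on deterministic order parameters, whereas our attacker reacts to each batch. To our knowledge, \cite{MGS} has remained the strongest analysis of the model considered here.

Our tools are classical. Linear-quadratic control with random coefficients leads to Riccati equations; see \cite{Du} and its references. We complete squares with storage functions, as in dissipativity theory \cite{Willems,Schiessl}. For the perceptron we use occupation measures \cite{Stockbridge,AGG} on a compactified state space (compare \cite{Shvartsman}), drift criteria for Markov chains \cite{MT}, and the Gaussian integrals of \cite{SaadSolla}.

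\section{Problem setup}

\subsection{Teacher, student and attacker}
We use the Teacher-Student-Attacker (TSA) model of \cite{MGS}. At step $\mu=0,1,\dots$, a fresh batch of $P$ i.i.d.\ inputs $x_{\mu p}\in\mathbb R^D$ arrives. The teacher, the attacker's target and the student have the form $\phi(x;w)=\sigma(w^\T x/\sqrt D)$, with weights $\wt$, $w^*\ne\wt$ and $w_\mu$. The student is \emph{linear} if $\sigma(h)=h$, and a \emph{sigmoidal perceptron} if $\sigma(h)=\mathrm{Erf}(h/\sqrt2)$. Its accuracy $A(w)$ is the probability that $w^\T x$ and ${\wt}^\T x$ have the same sign. \emph{Label flipping} means $w^*=-\wt$.

\subsection{SGD dynamics and cost of the attack}
The attacker sees the batch, picks an action $a_\mu$, and supplies the labels
$y^\dagger_{\mu p}=(1-a_\mu)\phi(x_{\mu p};\wt)+a_\mu\phi(x_{\mu p};w^*)$.
Starting from $w_0=\wt$, the student performs SGD with learning rate $\eta$:
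\begin{equation}
w_{\mu+1}=w_\mu-\eta\nabla_w\frac1{2P}\sum_{p}\big(\phi(x_{\mu p};w)-y^\dagger_{\mu p}\big)^2\Big|_{w=w_\mu}.
\end{equation}
We write $\eps=\eta/D$. With $\mathcal E=\E(\phi(x;w^*)-\phi(x;\wt))^2$ and $C>0$, the attacker pays
\begin{equation}
g_\mu=\frac{\mathcal EC}{2}a_\mu^2+\frac1{2P}\sum_p\big(\phi(x_{\mu p};w_\mu)-\phi(x_{\mu p};w^*)\big)^2 .
\end{equation}
A large $C$ describes a weak attacker.

\subsection{Optimal attacks and the steady state}
An \emph{attack} is any rule, possibly randomized, that computes $a_\mu$ from the batches up to and including step $\mu$. For a process $X_\mu$, let $\av{X}_\gamma=(1-\gamma)\sum_\mu\gamma^\mu\E X_\mu$. The attacker minimizes $\av g_\gamma$.

The analysis of \cite{MGS} assumes that steady-state costs dominate this objective. We formalize the assumption as the limit $\gamma\to1$. An \emph{optimal attack} is a family of attacks, indexed by $\gamma$, whose cost exceeds the infimum by $o(1)$ as $\gamma\to1$. A \emph{steady-state average} $\av X$ is a limit point of $\av X_\gamma$. Our statements hold for every optimal attack and every limit point. All other limits are taken after $\gamma\to1$.

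We repeatedly use the identity
\begin{equation}\label{tele}
\av{S_{\mu+1}-S_\mu}_\gamma=\frac{1-\gamma}{\gamma}\big(\av S_\gamma-S_0\big),
\end{equation}
valid when $\av{|S|}_\gamma<\infty$. Thus the mean increment of $S$ vanishes in the steady state if $\av{|S|}_\gamma$ stays bounded, and it is nonnegative if $S\ge0$.

\section{Theoretical analysis}

\subsection{Linear students: any batch size, general data}\label{sec:lin}
As in the theory of \cite{MGS}, actions on linear students are unbounded. Assume that $\E|x|^8<\infty$ and $\Sigma=\E xx^\T\succ0$. The input may be the output of a frozen feature map. Put
\[
v=\frac{w-\wt}{\sqrt{D\mathcal E}},\qquad \Delta=\frac{w^*-\wt}{\sqrt{D\mathcal E}},\qquad z=\Delta^\T x,\qquad \hat\Sigma=\frac1P\sum_px_px_p^\T,\qquad u=\hat\Sigma\Delta ,
\]
so that $\E z^2=1$. Write $\|v\|_\Sigma^2=v^\T\Sigma v$. The batch size enters through the matrix
\begin{equation}\label{K}
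K=\E uu^\T=\Big(1-\frac1P\Big)\Sigma\Delta\Delta^\T\Sigma+\frac1P\,\E[z^2xx^\T].
\end{equation}
Define
\begin{equation}
v^\circ=(C\Sigma+K)^{-1}K\Delta,\qquad a^\circ=u^\T(C\Sigma+K)^{-1}\Sigma\Delta,\qquad V=\E|ua^\circ-\hat\Sigma v^\circ|^2 .
\end{equation}

\begin{result}\label{r1}
Suppose that $2\eps\,\E[|x|^2xx^\T]\preceq\Sigma$. Then every optimal attack satisfies
\begin{equation}\label{eq:r1}
\big\langle\|v-v^\circ\|_\Sigma^2+C(a-a^\circ)^2\big\rangle\le2\eps V,
\end{equation}
and $V=O(1/P)$. The attack $a_\mu=a^\circ_\mu$, which never observes the student, has steady-state cost within $\mathcal E\eps V$ of the optimum.
\end{result}

The proof is in Appendix~\ref{app:lin}. As $P\to\infty$, the vector $v^\circ$ tends to $\Delta/(1+C)$ and the error vanishes at fixed learning rate. This recovers Result 1 of \cite{MGS}. For centered Gaussian inputs with any covariance,
\[
v^\circ=\Big(1+\frac{CP}{P+2}\Big)^{-1}\Delta .
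\]
This is the mean steady state found in \cite[Result 3]{MGS} for greedy attacks on isotropic data. By \eqref{eq:r1}, every optimal attack concentrates the student at that same point.

\medskip\noindent\textbf{Remark.} The bound \eqref{eq:r1} also covers the two other control models of \cite{MGS}. With one action per sample, $K$ takes its $P=1$ value. If only a fraction $\rho$ of each batch is perturbed and paid for, Gaussian inputs give $v^\circ=(1+CP/(\rho P+2))^{-1}\Delta$. The greedy steady states in \cite[Results 4 and 5]{MGS} are therefore also the optimal ones.

\subsection{When is the transition discontinuous?}
Consider label flipping, and assume also that hyperplanes through the origin have probability zero. Let $A_\infty(C)=\lim_{\eta\to0}\av A$, let $H$ be the Heaviside function, and let $\kappa=\E z^4$. For centered inputs, $\kappa$ is the kurtosis of the clean labels.

\begin{result}\label{r2}
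Fix any $P\ge1$. If
\begin{equation}\label{align}
\E[z^3x]=\kappa\,\E[zx],
\end{equation}
then under optimal attacks
\begin{equation}
A_\infty(C)=H(C-C_c)\quad\text{for }C\neq C_c,\qquad C_c=1+\frac{\kappa-1}{P}.
\end{equation}
If \eqref{align} fails, $A_\infty$ is continuous on $(0,\infty)$. It tends to $0$ as $C\to0$ and to $1$ as $C\to\infty$.
\end{result}

Result 2 of \cite{MGS} corresponds to $P=\infty$.\footnote{It is printed there as $1-H(C-1)$. The steady state from which it is derived gives $H(C-1)$.} A jump requires the steady-state weights to pass through the origin as $C$ varies, and \eqref{align} says exactly when they do.

The condition holds for all centered elliptical distributions, because then $\E[x\,|\,z]=z\Sigma\Delta$. Gaussian inputs have $C_c=1+2/P$. Heavier tails raise $C_c$ and so favour the attacker. For standardized i.i.d.\ entries with fourth moment $m_4$,
\[
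\E[z^3x_i]=3\Delta_i+(m_4-3)\Delta_i^3 .
\]
The presence of $m_4$ in the greedy dynamics was already noted in \cite[Appendix C]{MGS}. Result~\ref{r2} shows that it changes the nature of the transition. If $m_4\ne3$, the jump survives at finite $P$ only when all nonzero teacher weights have the same modulus.

\subsection{Finite learning rate: high-dimensional limit}
Let $x\sim\mathcal N(0,\mathbb I_D)$, and let $D\to\infty$ with $P$, $C$ and $\nu=\eta/P\in(0,2)$ fixed. The noise of SGD now survives in the limit. The order parameters are $m=\Delta^\T v$ and $r=|v-m\Delta|^2$. Let $s$ have the law of $\chi^2_P/P$, and put $B=C+q\nu s$ and $I_j=\E[s^j/B]$. Here $q>0$ is the solution of
\begin{equation}\label{q}
(2-\nu)q+(1-\nu)^2q^2I_1/P=1 .
\end{equation}
It exists and is unique, because the left side increases from $0$ to $\infty$. Define
\begin{equation}\label{mr}
m_\star=\frac{I_2}{I_2+CI_1},\quad
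\beta=\frac1q+\frac{Cq(1-\nu)^2}{P}\,\E\frac{s}{B^2},\quad
r_\star=\frac\nu\beta\,\E\frac{s\big((1-m_\star)s-Cm_\star\big)^2}{B^2}>0 .
\end{equation}

\begin{result}\label{r3}
As $D\to\infty$, under every optimal attack, $\av g/\mathcal E\to(1-m_\star)/2$, and $(m,r)\to(m_\star,r_\star)$ in steady-state probability. Under label flipping,
\begin{equation}\label{acc}
\av A\to\frac12+\frac1\pi\arctan\frac{1/2-m_\star}{\sqrt{r_\star}} .
\end{equation}
Let $C=(1+2/P)(1+t\tau)$ with $t\in\mathbb R$ fixed and
\[
\tau=2\eta^{1/2}\big[P^2(P+2)(P+3)\big]^{-1/4}.
\]
As $\eta\to0$, the right side of \eqref{acc} tends to $\frac12+\frac1\pi\arctan t$.
\end{result}

Appendix~\ref{app:hd} gives the proof and an explicit attack that attains this cost. The transition is thus rounded over a window of order $\sqrt\eta/P$. Large batches sharpen it, as seen for greedy attacks in \cite{MGS}, and so do small learning rates.

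\subsection{Nonlinear students: the sigmoidal perceptron}
We take the perceptron simulated in \cite{MGS}, with $x\sim\mathcal N(0,\mathbb I_D)$, $|\wt|^2=D$ and label flipping. The dimension $D\ge2$ is fixed. The attacker multiplies the clean labels by $1-2a$, and we impose
\[
|1-2a|\le L,\qquad L\ge1 .
\]
The ranges $a\in[0,1]$ and $a\in[-2,3]$ used in \cite{MGS} correspond to $L=1$ and $L=5$. We write $A_\infty$ for any limit point of $\av A$ as $\eta\to0$.

Two kinds of attack compete. The first holds the student at $m\wt$, for some $m\in\mathbb R$, by using the constant multiplier $f(m)$. Its cost is $\ell(m)$, where
\begin{gather}
f(m)=m\sqrt{\frac{2+m^2}{1+2m^2}},\\
\ell(m)=\frac16+\frac1\pi\arcsin\frac{m^2}{1+m^2}+\frac2\pi\arcsin\frac{m}{\sqrt{2(1+m^2)}}+\frac C6\big(1-f(m)\big)^2 .
\end{gather}
The minimum $\ell_C=\min_m\ell(m)$ increases continuously from $0$ to $2/3$ with $C$ (Lemma~\ref{l:axis}).

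The second kind \emph{saturates} the student. When $|w|$ is large, only the rare samples near the decision boundary produce an appreciable gradient. The attacker relabels these so that they confirm the student's own prediction, which makes $|w|$ grow further. Since it touches very few batches, it pays almost nothing for perturbations. We show that this can be sustained when $L>\sqrt2$. The smallest sustainable angle between student and target, and the resulting cost, are
\begin{equation}\label{thetaL}
\theta_L=\arcsin\Big(\tan\frac{\pi}{2\sqrt2\,L}\Big),\qquad N_\infty(\theta_L),\quad\text{where }N_\infty(\theta)=\frac23-\frac2\pi\arcsin\frac{\cos\theta}{\sqrt2}.
\end{equation}
For $L>\sqrt2$, let $C_L$ be the unique solution of $\ell_{C}=N_\infty(\theta_L)$. For $L<\sqrt2$, put $C_L=\infty$.

\begin{result}\label{r4}
Let $L\ne\sqrt2$. Under optimal attacks,
\begin{equation}
\lim_{P\to\infty}A_\infty=\begin{cases}H(C-3/\pi)&\text{if }C<C_L,\ C\neq3/\pi,\\ \theta_L/\pi&\text{if }C>C_L.\end{cases}
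\end{equation}
\end{result}

\begin{result}\label{r5}
Fix any $P\ge1$. Under optimal attacks,
\begin{equation}
\lim_{C\to\infty}A_\infty=\begin{cases}1&\text{if }L<\sqrt2,\\ \theta_L/\pi<1/2&\text{if }L>\sqrt2.\end{cases}
\end{equation}
\end{result}

Both are proved in Appendix~\ref{app:per}. For $a\in[0,1]$, Result~\ref{r4} establishes a discontinuous transition for a nonlinear student. It lies at $3/\pi\approx0.955$, slightly below the linear value $1$.

For $a\in[-2,3]$, an arbitrarily weak attacker reduces the accuracy to $\theta_5/\pi\approx0.073$. Moreover
\[
N_\infty(\theta_5)\approx0.183<\ell_{3/\pi}=\frac16+\frac1{2\pi},
\]
so $C_5<3/\pi$, and at large batch size the accurate phase disappears altogether. By Result~\ref{r2}, a linear student withstands weak attackers even when their actions are unbounded. In this precise sense, nonlinearity makes the learner more vulnerable.

\section{Conclusions}
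The discontinuous transition of \cite{MGS} does not require infinite batches or a linear student. For linear students, condition \eqref{align} decides whether it occurs at finite batch size. For the perceptron, it competes with a saturated phase that can be maintained at vanishing perturbation cost.

All our results concern the steady state. This matters most for the saturated phase: our attack waits for a rare fluctuation before it takes hold, and we give no useful bound on the waiting time. Results~\ref{r4} and~\ref{r5} therefore do not conflict with the finite-horizon simulations of \cite{MGS}. We have not treated the critical parameter values themselves, the perceptron with both $P$ and $C$ finite, or multilayer networks. It would also be useful to know whether a defense such as weight decay removes the saturated phase.

\appendix

\section{Linear TSA problem: optimal steady state}\label{app:lin}
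In all appendices, a superscript $+$ denotes the value at the next step. In one-step computations, $\E$ is conditional on the past, which is independent of the current batch.

\subsection{Proof of Result \ref{r1}}
We allow a vector action $a$ acting through a matrix $U$ that depends on the batch. Result~\ref{r1} is the case $U=u$. The dynamics and the expected cost are
\[
v^+=v-\eps(\hat\Sigma v-Ua),\qquad \E g/\mathcal E=\tfrac12\|v-\Delta\|^2_\Sigma+\tfrac C2\E|a|^2 .
\]
Put $K=\E UU^\T$ and $\lambda=C(C\Sigma+K)^{-1}\Sigma\Delta$. Then $v^\circ=\Delta-\lambda$ and $a^\circ=U^\T\lambda/C$, and
\[
\E Ua^\circ=K\lambda/C=\Sigma v^\circ .
\]
Expanding the two squares about $v^\circ$ and $a^\circ$ gives
\[
\E g/\mathcal E=J^\circ+\tfrac12\|v-v^\circ\|_\Sigma^2+\tfrac C2\E|a-a^\circ|^2+\lambda^\T(\E Ua-\Sigma v),
\]
where $J^\circ=\frac12\|\lambda\|_\Sigma^2+\frac C2\E|a^\circ|^2$. The last term equals $\lambda^\T\E(v^+-v)/\eps$. If the cost stays bounded as $\gamma\to1$, so does $\av{|v|^2}_\gamma$, and \eqref{tele} yields
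\begin{equation}\label{pyth}
\av g/\mathcal E=J^\circ+\tfrac12\big\langle\|v-v^\circ\|^2_\Sigma+C|a-a^\circ|^2\big\rangle .
\end{equation}
This applies to optimal attacks, since $a=0$ has cost $\mathcal E/2$.

Now use the attack $a=a^\circ$. Put $\tilde v=v-v^\circ$ and $n=Ua^\circ-\hat\Sigma v^\circ$. Then $\E n=0$, $\E|n|^2=V$, and $\tilde v^+=\tilde v-\eps\hat\Sigma\tilde v+\eps n$. Since $\E\hat\Sigma^2\preceq\E[|x|^2xx^\T]$,
\[
\E|\tilde v^+|^2\le|\tilde v|^2-2\eps\|\tilde v\|^2_\Sigma+2\eps^2\big(\E|\hat\Sigma\tilde v|^2+V\big)\le|\tilde v|^2-\eps\|\tilde v\|_\Sigma^2+2\eps^2V .
\]
By \eqref{tele}, $\av{\|\tilde v\|_\Sigma^2}\le2\eps V$. By \eqref{pyth}, this attack costs at most $\mathcal E(J^\circ+\eps V)$, and no attack costs less than $\mathcal EJ^\circ$. Inserting the upper bound into \eqref{pyth} for an optimal attack proves \eqref{eq:r1}.

For $U=u$, the vector $\lambda$ is bounded uniformly in $P$, and $\hat\Sigma-\Sigma$ has $L^4$ norm $O(P^{-1/2})$. Hence the centered vector $n$ has variance $O(1/P)$. \qed

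For the Remark in Sec.~\ref{sec:lin}, one action per sample corresponds to $U=P^{-1/2}(z_1x_1,\dots,z_Px_P)$, after dividing the actions by $\sqrt P$. Perturbing a fraction $\rho$ corresponds to $U=P^{-1}\sum_{p\le\rho P}z_px_p$, with $C$ replaced by $\rho C$. For Gaussian inputs, $\E[z^3x]=3\Sigma\Delta$, and the latter choice gives $K\Delta=\rho(\rho+2/P)\Sigma\Delta$.

\subsection{Proof of Result \ref{r2}}
Under label flipping, $v^\circ$ corresponds to the weights
\[
w^\circ(C)=(C\Sigma+K)^{-1}(C\Sigma-K)\wt .
\]
The function $A$ is bounded, and continuous away from the origin. By Result~\ref{r1}, $A_\infty(C)=A(w^\circ(C))$ whenever $w^\circ(C)\ne0$.

Since $\wt$ is parallel to $\Delta$, we have $w^\circ(C)=0$ if and only if $K\Delta=C\Sigma\Delta$. By \eqref{K},
\[
K\Delta=(1-1/P)\Sigma\Delta+\E[z^3x]/P,\qquad \Sigma\Delta=\E[zx].
\]
Taking the inner product with $\Delta$ shows that $K\Delta=C\Sigma\Delta$ holds exactly when $C=C_c$ and \eqref{align} holds.

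If \eqref{align} holds, then $w^\circ(C)=\frac{C-C_c}{C+C_c}\wt$, which gives the step function. Otherwise $w^\circ$ is a continuous curve that avoids the origin. It tends to $\wt$ as $C\to\infty$. It tends to $-\wt$ as $C\to0$, because $z\ne0$ almost surely and so $K\succ0$. \qed

\section{Linear TSA problem: finite learning rate}\label{app:hd}
We prove Result~\ref{r3}. Here $M$ denotes constants independent of $D$, and $o(1)$ refers to $D\to\infty$, uniformly in the state. Put $\Lambda=1+m^2+r$ and $\lambda=1-m_\star$.

\subsection{Order parameters}
Let $\perp$ denote projection orthogonal to $\Delta$. Collect $z_p=\Delta^\T x_p$ and $\xi_p=v_\perp^\T x_p$ into vectors $z,\xi\in\mathbb R^P$. These are independent Gaussian vectors, with entry variances $1$ and $r$. Put
\[
\alpha=a-m,\qquad\delta=\alpha z-\xi,\qquad s=|z|^2/P,\qquad\zeta=z^\T\xi/P,\qquad G_{pp'}=x_{p\perp}^\T x_{p'\perp}/D .
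\]
The SGD step is $v^+=v+\frac\eps P\sum_p\delta_px_p$. Therefore
\[
m^+=m+\eps(\alpha s-\zeta),\qquad r^+=r+\eps Z(\alpha),\qquad Z(\alpha)=(2\xi^\T\delta+\nu\,\delta^\T G\delta)/P .
\]
The matrix $G$ is positive semidefinite and converges to $\mathbb I_P$ in every $L^j$. Define
\[
F(\alpha)=\tfrac12\big[(1-m)^2+r+C(m+\alpha)^2\big]-\lambda(\alpha s-\zeta)+\tfrac q2Z(\alpha).
\]
By \eqref{tele}, $\av F=\av g/\mathcal E$ whenever $\av\Lambda_\gamma$ stays bounded. Optimal attacks have $\av\Lambda\le M$, since their cost is at most $\mathcal E/2$.

\subsection{Lower bound}
First replace $G$ by $\mathbb I_P$. Then $Z=\nu s\alpha^2+2(1-\nu)\zeta\alpha-(2-\nu)|\xi|^2/P$. The quadratic $F$ has second derivative $B$ and minimizer
\begin{equation}\label{policy}
\hat\alpha=\big(\lambda s-Cm-q(1-\nu)\zeta\big)/B .
\end{equation}
Using $\E[\zeta|z]=0$ and $\E[\zeta^2|z]=rs/P$, we get
\[
2\,\E F(\hat\alpha)=(1-m)^2+Cm^2-\E\frac{(\lambda s-Cm)^2}{B}+r\Big[1-(2-\nu)q-\frac{(1-\nu)^2q^2I_1}{P}\Big].
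\]
The bracket vanishes by \eqref{q}. The definitions give
\[
CI_0+q\nu I_1=1,\qquad CI_1+q\nu I_2=1,\qquad \lambda I_2=Cm_\star I_1 .
\]
These show that the remaining quadratic in $m$ is stationary at $m_\star$, with value $\lambda$. Its leading coefficient is $b=1+C-C^2I_0$, and $b\ge1$ because $I_0\le1/C$.

Now restore $G$, keeping the definition \eqref{policy}. By H\"older's inequality,
\begin{equation}\label{Fhat}
\E F(\hat\alpha)=\tfrac\lambda2+\tfrac b2(m-m_\star)^2+o(1)\Lambda,\qquad \E F'(\hat\alpha)^2=o(1)\Lambda .
\end{equation}
The second derivative of $F$ is now $B_G=C+q\nu z^\T Gz/P\ge C$. Hence every action satisfies
\[
F(\alpha)\ge F(\hat\alpha)-F'(\hat\alpha)^2/C+\tfrac14B_G(\alpha-\hat\alpha)^2 .
\]
For an optimal attack it follows that
\begin{equation}\label{low}
\av g/\mathcal E\ge\tfrac\lambda2+\tfrac b2\av{(m-m_\star)^2}+\tfrac14\av{B_G(\alpha-\hat\alpha)^2}-o(1).
\end{equation}

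\subsection{A matching attack}
Take $a=m+\hat\alpha$, and write $\hat Z=Z(\hat\alpha)$. The same Gaussian averages give
\begin{equation}\label{drift}
\E(\hat\alpha s-\zeta)=-CI_1(m-m_\star),\qquad
\E\hat Z=\nu\,\E\frac{s(\lambda s-Cm)^2}{B^2}-\beta r+o(1)\Lambda .
\end{equation}
To identify $\beta$, note that minus the coefficient of $r$ equals
\[
2-\nu+\frac{q(1-\nu)^2}{P}\big(2I_1-q\nu\,\E[s^2/B^2]\big),
\]
and use $q\nu s=B-C$ and \eqref{q}. We also have $\E(\hat\alpha s-\zeta)^2\le M\Lambda$ and $\E\hat Z^2\le M\Lambda^2$.

Let $W=b_1(m-m_\star)^2+r$, with $b_1$ a sufficiently large constant. For large $D$, \eqref{drift} gives $\E W^+\le W+\eps(M-\beta W/2)$. Thus $\sup_\mu\E\Lambda_\mu\le M$. Applying \eqref{tele} to $(m-m_\star)^2$ then gives $\av{(m-m_\star)^2}=O(\eps)$. By \eqref{Fhat}, this attack has $\av g/\mathcal E=\lambda/2+o(1)$.

Comparing with \eqref{low}, every optimal attack has this limiting cost and satisfies
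\begin{equation}\label{close}
\av{(m-m_\star)^2}\to0,\qquad\av{B_G(\alpha-\hat\alpha)^2}\to0 .
\end{equation}

\subsection{Concentration of $r$ and accuracy}
Consider an optimal attack. We have
\[
Z(\alpha)-\hat Z=Z'(\hat\alpha)(\alpha-\hat\alpha)+\nu P^{-1}z^\T Gz\,(\alpha-\hat\alpha)^2,
\]
and $\E Z'(\hat\alpha)^2\le M\Lambda$. So \eqref{close} implies $\av{|Z(\alpha)-\hat Z|}\to0$.

Let $\chi$ be a primitive of $(r-r_\star)/(1+r)^3$ on $[0,\infty)$. It is bounded and Lipschitz, so \eqref{tele} gives $\av{\chi(r+\eps\hat Z)-\chi(r)}/\eps\to0$. With $t=\eps|\hat Z|/(1+r)$,
\[
|\chi(r+\eps\hat Z)-\chi(r)-\eps\chi'(r)\hat Z|\le M\min(t,t^2).
\]
This follows from Taylor's formula if $t\le1/2$, and from the boundedness of $\chi$ and $(1+r)\chi'$ otherwise.

If $|m-m_\star|\le1$, then $\E t^2\le M\eps^2$. If not, then $\E t\le M\eps(m-m_\star)^2$. Hence $\av{\chi'(r)\hat Z}\to0$. By \eqref{drift} and \eqref{close}, this says that $\av{(r-r_\star)^2/(1+r)^3}\to0$. Since $\av r\le M$, we conclude that $r\to r_\star$ in probability.

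Under label flipping, $w$ is a positive multiple of $(m-\frac12)\Delta+v_\perp$, and $\wt$ is a positive multiple of $-\Delta$. For isotropic Gaussian inputs, $1-A$ is the angle between them divided by $\pi$. This proves \eqref{acc}.

Finally, let $\nu\to0$ and $C\to C_c=1+2/P$. Since $\E s^2=C_c$, we have $m_\star=(1+C/C_c)^{-1}+O(\nu)$. Thus $\frac12-m_\star=t\tau/4+o(\tau)$ when $C=C_c(1+t\tau)$. In the limit, \eqref{q} becomes $2q+q^2/(P+2)=1$, so
\[
\beta\to2+\frac{2q}{P+2}=2\sqrt{\frac{P+3}{P+2}} .
\]
Using $\E s^3=C_c(1+4/P)$, the expectation in the definition of $r_\star$ tends to $\frac14\E[s(s/C_c-1)^2]=\frac1{2(P+2)}$. Therefore $\sqrt{r_\star}\sim\tau/4$, which gives the last claim. \qed

\section{Sigmoidal perceptron}\label{app:per}
Divide all weights by $\sqrt D$, so that the teacher is a unit vector $e$. Put $k=1-2a\in[-L,L]$, $h_p=w^\T x_p$ and $y_p=\sigma(e^\T x_p)$. Note that $\sigma'=2\varphi$, where $\varphi$ is the standard normal density. The dynamics is
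\[
w^+=w+\eps Y,\qquad Y=\frac1P\sum_p\big(ky_p-\sigma(h_p)\big)\sigma'(h_p)x_p .
\]
With $R=|w|$, the Gaussian integrals of \cite{SaadSolla} read
\[
Q(w):=\tfrac12\E\sigma(h)^2=\frac1\pi\arcsin\frac{R^2}{1+R^2},\qquad
T(w):=\E\,\sigma(h)y=\frac2\pi\arcsin\frac{e^\T w}{\sqrt{2(1+R^2)}} .
\]
Hence $\mathcal E=4/3$, and
\[
\E g=N(w)+\tfrac C6\E(1-k)^2,\qquad N=Q+T+\tfrac16 .
\]
If $k$ does not depend on the batch, then $\E Y=k\nabla T-\nabla Q$.

Let $\theta\in[0,\pi]$ be the angle between $w$ and $-e$, so that $A=\theta/\pi$. We compactify $\mathbb R^D$ by adding the sphere of directions $\mathbb S_\infty$. The function $N$ extends continuously, with value $N_\infty(\theta)$ on $\mathbb S_\infty$. The accuracy extends continuously away from the origin.

\subsection{The cost on the teacher's axis}
Write $t=m^2$, and let primes denote derivatives along $w=me$. Then
\[
T'=\frac{2}{\pi(1+t)\sqrt{2+t}},\qquad Q'=fT',\qquad f'=\frac{2(1+t+t^2)}{(1+2t)^{3/2}(2+t)^{1/2}},\qquad f(\pm1)=\pm1,
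\]
and $\ell(m)=N(me)+\frac C6(1-f(m))^2$.

\begin{lemma}\label{l:axis}
The function $\ell$ has a unique minimizer $m_C$. It lies in $(-1,1)$ and has the sign of $C-3/\pi$. The minimum $\ell_C$ is continuous and strictly increasing in $C$, with range $(0,2/3)$.
\end{lemma}
\begin{proof}
The derivative $\ell'=T'(1+f)-\frac C3(1-f)f'$ is negative for $m\le-1$ and positive for $m\ge1$. On $(-1,1)$ it has the sign of $\Gamma(m)-C$, where
\[
\Gamma(m)=\frac3\pi\,\frac{1+f}{1-f}\,\frac{(1+2t)^{3/2}}{(1+t)(1+t+t^2)} .
\]
Using $1-f^2=(1-t^2)/(1+2t)$, we find
\[
(\log\Gamma)'=\frac{4(1+t+t^2)}{(1-t^2)\sqrt{(1+2t)(2+t)}}+2m\Big[\frac{2+t}{(1+2t)(1+t)}-\frac{1+2t}{1+t+t^2}\Big].
\]
The first term is at least $8/3$, since the square root is at most $\frac32(1+t)$. The two fractions in the bracket lie in $[\frac12,2]$ and $[1,\frac32]$, so the second term is at least $-2$. Thus $\Gamma$ is an increasing bijection from $(-1,1)$ to $(0,\infty)$, with $\Gamma(0)=3/\pi$. The minimizer is $m_C=\Gamma^{-1}(C)$.

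The minimum $\ell_C$ is concave in $C$, hence continuous. It is strictly increasing because $f(m_C)<1$. Its limits follow from $\ell_C\le\ell(-1)=2C/3$, and from $N(m_Ce)\le\ell_C\le\ell(1)=N(e)=2/3$ with $m_C\to1$ as $C\to\infty$.
\end{proof}

\subsection{Dynamics at large norm}
Let $R\ge1$, $c=-\cos\theta$ and $e_\perp=e-cw/R$. The field $h=w^\T x$ has density $\varphi(h/R)/R$. It is independent of the part of $x$ orthogonal to $w$, and in particular of $\xi=e_\perp^\T x\sim\mathcal N(0,\sin^2\theta)$. Moreover,
\begin{equation}\label{strip}
y=\sigma(\xi)+O(|h|/R),\qquad\varphi(h/R)=\varphi(0)+O(|h|/R).
\end{equation}
We will use the elementary integrals
\[
\E|\sigma(\xi)|=\tfrac2\pi\arctan(\sin\theta),\qquad\int|h|\sigma'\,dh=2\sqrt{2/\pi},\qquad\int h\sigma\sigma'\,dh=2/\sqrt\pi .
\]
Define
\[
\Pi_L(\theta)=\frac{2\sqrt2L}{\pi}\arctan(\sin\theta)-1 .
\]
Its maximum is $L/\sqrt2-1$. For $L>\sqrt2$, its first zero is $\theta_L\in(0,\pi/2)$.

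For every attack and every $j\ge1$,
\begin{equation}\label{radial}
\E|Y|^j\le M_j/R,\qquad R\,\E[w^\T Y]\le\frac{\sqrt2}\pi\big(\Pi_L(\theta)+M/R\big),
\end{equation}
with constants that do not depend on $P$, $C$ or $\eps$. The first bound follows from $\E|Y|^j\le(L+1)^j\E[\sigma'(h)^j|x|^j]$, which also bounds $\E|Y|^j$ when $R\le1$. For the second, bound $ky_ph_p$ by $L|y_p||h_p|$, and then use \eqref{strip} and the three integrals.

\subsection{Constraints obeyed by all attacks}
Consider the discounted law $(1-\gamma)\sum_\mu\gamma^\mu\,\mathrm{Law}(w_\mu,k_\mu)$ on the compact space $(\mathbb R^D\cup\mathbb S_\infty)\times[-L,L]$. Let $\Omega$ be any weak limit point of these laws as $\gamma\to1$, then $\eta\to0$, and then possibly $P\to\infty$ or $C\to\infty$.

\begin{lemma}\label{l:inf}
If $L<\sqrt2$, then $\Omega(\mathbb S_\infty)=0$. If $L>\sqrt2$, then
\[
\int_{\mathbb S_\infty}\big(N_\infty(\theta)-N_\infty(\theta_L)\big)\,d\Omega\ge0,
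\]
with equality only if $\theta=\theta_L$ almost everywhere on $\mathbb S_\infty$.
\end{lemma}
\begin{proof}
Take $S=(R-R_0)_+^3$ with $R_0\ge1$. Its Hessian is $O(R)$, so Taylor's formula and \eqref{radial} give
\[
\E(S^+-S)/\eps\le\frac{3\sqrt2}\pi(1-R_0/R)_+^2\big(\Pi_L(\theta)+M/R\big)+O(\eps).
\]
We have $S\ge0$, and $\av S_\gamma<\infty$ because $\E R_\mu^3$ grows at most polynomially. The first term on the right is continuous on the compactified space. By \eqref{tele}, its $\Omega$-integral is nonnegative. Letting $R_0\to\infty$ gives
\begin{equation}\label{Pi}
\int_{\mathbb S_\infty}\Pi_L(\theta)\,d\Omega\ge0 .
\end{equation}
If $L<\sqrt2$, the integrand is strictly negative, which proves the first claim.

Let $L>\sqrt2$. On $(0,\pi/2)$, the ratio $N_\infty'/\Pi_L'$ is a positive multiple of $\tan\theta\sqrt{1+\sin^2\theta}$, so it is strictly increasing. On $[\pi/2,\pi]$, $N_\infty$ increases and $\Pi_L$ decreases. With $b=N_\infty'(\theta_L)/\Pi_L'(\theta_L)>0$, it follows that
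\[
N_\infty(\theta)-N_\infty(\theta_L)\ge b\,\Pi_L(\theta)\quad\text{on }[0,\pi],
\]
with equality only at $\theta_L$. Integrate this inequality and use \eqref{Pi}.
\end{proof}

\begin{lemma}\label{l:fin}
Suppose that, along the limit defining $\Omega$, either $P\to\infty$ or $\av{(k-k_0)^2}\to0$ for a constant $k_0$. Then the restriction of $\Omega$ to finite weights is carried by the axis $\{me:m\in\mathbb R\}$. Under this restriction, the conditional mean of $k$ given $m$ is $f(m)$.
\end{lemma}
\begin{proof}
The vector $\frac1P\sum_py_p\sigma'(h_p)x_p$ has mean $\nabla T$ and variance $O(1/P)$. By Cauchy--Schwarz,
\[
\E Y=(\E k)\nabla T-\nabla Q+O\big(P^{-1/2}[\E(k-k_0)^2]^{1/2}\big).
\]
For $S\in C_c^2(\mathbb R^D)$, Taylor's formula and \eqref{tele} therefore give
\begin{equation}\label{balance}
\int_{\mathbb R^D}\nabla S^\T(k\nabla T-\nabla Q)\,d\Omega=0 .
\end{equation}
This extends to bounded $S\in C^2$ whose integrand is bounded or has constant sign. To see this, multiply $S$ by a cutoff $\chi(w/j)$. Since $\nabla T$ and $\nabla Q$ are bounded, the gradient of the cutoff contributes $O(1/j)$. Now let $j\to\infty$, using dominated convergence or Fatou's lemma.

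Write $w=me+w_\perp$, and put $\Phi=|w_\perp|^2\exp(R^2)$. The gradient $\nabla\Phi$ is a positive multiple of $w_\perp+|w_\perp|^2w$. The gradients $\nabla T$ and $\nabla Q$ are positive multiples of $(1+R^2)e-mw$ and of $w$, respectively. Hence $\nabla\Phi^\T\nabla T=0$ everywhere, and $\nabla\Phi^\T\nabla Q>0$ off the axis. Taking $S=\Phi/(1+\Phi)$ in \eqref{balance} proves the first claim.

Next take $S=S(m)$, with $S'$ smooth and compactly supported. This gives $\int S'(m)T'(m)(k-f(m))\,d\Omega=0$. Since $T'>0$, the second claim follows.
\end{proof}

\subsection{The saturating attack}
\begin{lemma}\label{l:sat}
Let $L>\sqrt2$ and $\theta_1\in(\theta_L,\pi/2)$, and fix $P$ and $C$. For all sufficiently small $\eps$, optimal attacks have $\av g\le N_\infty(\theta_1)$.
\end{lemma}
\begin{proof}
Choose $L_1<L$ with $\Pi_{L_1}(\theta_1)>0$. Put $\delta=(L-L_1)/2$ and
\[
d=c+\cos\theta_1,\qquad\Psi=d^4+\min(1,R^{-1/2}),
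\]
with $c=0$ at the origin. The function $\Psi$ is bounded. It is small exactly when $R$ is large and $\theta$ is close to $\theta_1$. In this proof, implied constants may depend on $P$, but not on $\eps\le1$.

\emph{Holding rule.} Let $k_p=L_1\sign(h_py_p)-\delta d\in[-L,L]$. If exactly one sample $p$ of the batch has $|h_p|\le\sqrt R$, use $k=k_p$. Otherwise use $k=1$.

We can have $k\ne k_p$ only if $|h_p|>\sqrt R$ or if another sample $p'$ has $|h_{p'}|\le\sqrt R$. The latter event is independent of $x_p$ and has probability at most $PR^{-1/2}$. Hence
\[
\E\big[|k-k_p|\,\sigma'(h_p)(|h_p|+|x_p|)\big]=O(R^{-3/2}).
\]
Replace $k$ by $k_p$ in the $p$-th term of $Y$. Since $k_py_p=L_1\sign(h_p)|y_p|-\delta d\,y_p$, the estimates \eqref{strip} and the symmetry of $\xi$ give
\begin{equation}\label{hold}
R\,\E[w^\T Y]=\frac{\sqrt2}\pi\Pi_{L_1}(\theta)+O(R^{-1/2}),\qquad
R\,\E[e_\perp^\T Y]=-b(\theta)\,d+O(R^{-1/2}).
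\end{equation}
Here $b(\theta)=2\delta\varphi(0)\E[\xi\sigma(\xi)]$ is bounded below by a positive constant near $\theta_1$.

We now estimate the drift of $\Psi$ where $\Psi$ is small. By \eqref{radial}, the event $\eps|Y|>R/2$ contributes $O(\eps R^{-10})$, both to the increment of $\Psi$ and to its linearization. On the complement we use Taylor's formula.

We have $\nabla d=e_\perp/R$ and $\nabla^2(d^4)=O(d^2/R^2)$, and $d$ changes by $O(|Y|/R)$ along the step. So \eqref{radial} and \eqref{hold} give
\[
\E\big[(d^+)^4-d^4\big]/\eps\le R^{-2}\Big[-4b(\theta)d^4+O\big(|d|^3R^{-1/2}+d^2R^{-1}+R^{-3}\big)\Big]\le O(R^{-4}),
\]
where the last step is Young's inequality. Similarly, $R^{-1/2}$ has gradient $-\frac12R^{-5/2}w$ and Hessian $O(R^{-5/2})$. Its mean increment divided by $\eps$ is
\[
-R^{-7/2}\Big[\frac{\Pi_{L_1}(\theta)}{\sqrt2\,\pi}+O(\eps+R^{-1/2})\Big].
\]
The second drift dominates the first. Thus there are $\eps_0,\psi_0>0$ such that, for $\eps\le\eps_0$ and $\psi\le\psi_0$, the process $\Psi$ is a nonnegative supermartingale until it leaves $\{\Psi<\psi\}$. By Doob's inequality, a trajectory that starts in the open set $\mathcal O=\{\Psi<\psi/2\}$ stays in $\{\Psi<\psi\}$ forever with probability at least $1/2$.

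\emph{Search rule.} Draw $k$ uniformly from $[-1,1]$, independently of everything else. We claim that $\mathcal O$ is then reached almost surely from every starting point.

Now $\E Y=-\nabla Q$, so the mean increment of $R^3$ is $-3\eps(\sqrt2/\pi+O(\eps+1/R))$. After decreasing $\eps_0$, it is bounded above by a negative constant outside a fixed closed ball. The chain therefore visits this ball infinitely often.

Next, from any $w$ there is a finite sequence of batches and actions that leads into $\mathcal O$. We use batches consisting of $P$ copies of one input $x$. If $w$ lies on the axis, a generic choice of $(x,k)$ moves it off the axis. If $w$ is off the axis, let $n$ be a unit vector orthogonal to $w$ in the plane spanned by $w$ and $e$. Then $e^\T n\neq0$, and the choice $x=tn$, $k=\pm1$ gives
\[
w^+=w\pm\eps\sigma'(0)\,t\,\sigma(t\,e^\T n)\,n .
\]
This adds an arbitrary multiple of $n$ to $w$. One step can thus rotate $w$ by any angle $\vartheta\in(-\pi/2,\pi/2)$, while dividing its norm by $\cos\vartheta$. Two such steps bring $\theta$ to $\theta_1$ without meeting the axis. Repeated small rotations, back and forth, then make $R$ as large as required.

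The update is continuous in $w$, $k$ and the batch, and the last two have full support. So every point has a neighbourhood from which $\mathcal O$ is reached, in a fixed number of steps, with probability bounded below. By compactness this holds uniformly on the ball. The claim follows from the strong Markov property.

\emph{The attack.} Search until the student enters $\mathcal O$, hold until it leaves $\{\Psi<\psi\}$, and repeat. Almost surely, some holding phase never ends. While holding, $k\ne1$ has conditional probability at most $PR^{-1/2}\le P\psi$. Running costs are bounded, so this attack has
\[
\av g\le\sup_{\Psi<\psi}N+\tfrac C6(L+1)^2P\psi .
\]
Optimal attacks do at least as well for every $\psi\le\psi_0$. Letting $\psi\to0$ proves the lemma.
\end{proof}

\subsection{Proof of Results \ref{r4} and \ref{r5}}
First consider the constant attack $k=f(m_C)\in(-1,1)$, at fixed $P$ and $C$. Lemma~\ref{l:inf}, applied with $L=1$, shows that its limit measure has no mass at infinity. By Lemma~\ref{l:fin} and the strict monotonicity of $f$, the measure is concentrated at $m_Ce$. The cost of this attack therefore tends to $\ell_C$ as $\eta\to0$. Together with Lemma~\ref{l:sat}, in which we let $\theta_1\downarrow\theta_L$, this shows that optimal attacks satisfy
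\begin{equation}\label{up}
\limsup_{\eta\to0}\av g\le\begin{cases}\ell_C&\text{if }L<\sqrt2,\\ \min\{\ell_C,N_\infty(\theta_L)\}&\text{if }L>\sqrt2,\end{cases}
\end{equation}
for every $P$ and $C$. From now on, $\Omega$ is a limit measure of optimal attacks and $\omega=\Omega(\mathbb S_\infty)$.

\emph{Large batches.} Let $P\to\infty$. By Lemma~\ref{l:fin} and Jensen's inequality, the finite weights contribute at least
\[
\int_{\mathbb R^D}\ell(m)\,d\Omega\ge(1-\omega)\ell_C
\]
to the cost, with equality in the last step only if they are concentrated at $m_Ce$. By Lemma~\ref{l:inf}, $\omega=0$ if $L<\sqrt2$. If $L>\sqrt2$, the sphere contributes at least $\omega N_\infty(\theta_L)$, with equality only if $\theta=\theta_L$ there.

Now compare with \eqref{up}. If $C<C_L$, we must have $\omega=0$, and the weights concentrate at $m_Ce$. By Lemma~\ref{l:axis}, the accuracy is $H(C-3/\pi)$ for $C\ne3/\pi$. If $C>C_L$, we must have $\omega=1$ and $\theta=\theta_L$, so the accuracy is $\theta_L/\pi$. This proves Result~\ref{r4}.

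\emph{Weak attackers.} Fix $P$ and let $C\to\infty$. Leaving the labels untouched costs $2/3$, so $\av{(1-k)^2}\le4/C$. Lemma~\ref{l:fin} applies with $k_0=1$. It shows that the finite part of $\Omega$ is concentrated where $f(m)=1$, that is, at $w=e$.

If $L<\sqrt2$, then $\omega=0$ and the accuracy is $1$. If $L>\sqrt2$, Lemma~\ref{l:inf} and \eqref{up} give
\[
\tfrac23(1-\omega)+\omega N_\infty(\theta_L)\le\int N\,d\Omega\le N_\infty(\theta_L)<\tfrac23 .
\]
Hence $\omega=1$, and equality holds in Lemma~\ref{l:inf}. The accuracy is $\theta_L/\pi$, which proves Result~\ref{r5}. \qed

\end{document}
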